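# Learning in Bounded Parameter Markov Decision Processes: A Classification of Regret Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded parameter Markov Decision Process (BMDP) confines each transition probability of an unknown MDP to an interval. We ask how fast the optimal average reward can be learned from one trajectory, given these intervals, when actions may be irreversible.

If the optimal average reward is continuous in the transition probabilities, the minimax regret over $T$ steps is bounded, $\Theta(\sqrt T)$ or $\Theta(T)$. We characterize each case, give a rate optimal algorithm, and determine when one policy serves all horizons. Without continuity there is no finite classification: every rational $\gamma\in(0,1)$ occurs for a BMDP with minimax regret $\Theta(T^\gamma)$.

## 1 Introduction

The transition probabilities of a Markov Decision Process (MDP) are often known only up to intervals. The resulting family $\mathcal M$ of MDPs is called a bounded parameter MDP (BMDP) [2]. Tewari and Bartlett [1] studied its optimistic and pessimistic average reward values, $\mathbf V^{\rm opt}$ and $\mathbf V^{\rm pes}$, and gave algorithms converging to both. One of their motivations was learning, since optimistic learning algorithms repeatedly solve a BMDP.

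This paper concerns the learning problem itself. Let $g_M(i)$ be the optimal average reward of $M$ from state $i$. A learner knows $\mathcal M$ and the horizon $T$, and controls a single trajectory of an unknown $M\in\mathcal M$. The minimax regret is

$$\mathrm{Reg}_T(\mathcal M):=\inf_\pi\ \sup_{M\in\mathcal M,\ i\in S}\Big(Tg_M(i)-\mathbb E_{\pi,M}\Big[\sum_{t<T}R(s_t)\,\Big|\,s_0=i\Big]\Big),$$

where $\pi$ ranges over randomized history dependent policies. Which BMDPs have sublinear regret, and which rates can occur?

Call $\mathcal M$ *continuous* if $M\mapsto g_M$ is continuous on it. Equivalently, the optimistic and pessimistic values of its sub-BMDPs approach each other as their intervals shrink. We show that continuous BMDPs have exactly three rates (Theorem 4). In particular, information never has to be bought at the price $T^{2/3}$ familiar from other learning problems. We then show that BMDPs without continuity realize every rational exponent in $(0,1)$ (Theorem 10).

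Regret bounds of order $\sqrt T$, up to logarithms, are known under assumptions on the diameter or the bias span [3,4,5,6]. These assumptions exclude decisions that permanently lower the achievable average reward. Wang and Si [7] show that weak communication suffices for a family to be learnable, and give a multichain family that is not learnable. Irreversible decisions have been studied for finite families with reachability and parity objectives [8,9]. The decision-estimation coefficient [10] bounds the regret of general families, but assumes that the system is reset after each episode.

The closest result in form is the classification of finite partial monitoring games into four rates [11]. It too breaks down in a larger class of games [12]. Our algorithm borrows span constrained optimism from [4,5] and its confidence radius from [13].

The paper is organized as follows. Section 2 fixes notation and states three structural lemmas, which are proved in the appendix. Section 3 classifies continuous BMDPs. Section 4 constructs BMDPs with arbitrary rational exponents.

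## 2 Preliminaries

The state set $S$ and action set $A$ are finite, and the reward function $R:S\to[0,1]$ is known. We call $e=(i,a)$ a *pair at* $i$. Each pair has a nonempty set of allowed rows,

$$\mathcal C_e:=\{q\in\mathbb R_+^{S}: q^T\mathbf 1=1,\ l(e,j)\le q(j)\le u(e,j)\ \ \forall j\}.$$

An MDP $M\in\mathcal M$ is a choice of $p_e\in\mathcal C_e$ for every $e$. State $j$ is a *possible successor* of $e$ if $q(j)>0$ for some $q\in\mathcal C_e$. A collection of rows is *interior* if each lies in the relative interior of its set. Such rows give positive probability to all possible successors. Constants $c,C>0$ and implied constants depend only on the BMDP.

The average reward of a policy is called its *gain*. Stationary policies are deterministic, and a *class* is a recurrent class of a stationary policy, together with the pairs used on it. For a pair $e$ at $i$, put

$$d_M(e):=g_M(i)-p_e^Tg_M .$$

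The pair is *safe* in $M$ if $d_M(e)=0$, and *always safe* if it is safe in every $M\in\mathcal M$. We use the following standard facts [14, Ch. 9].

**(P1)** The function $g_M$ is the least $f$ such that $p_e^Tf\le f(i)$ for all pairs $e$ at all $i$, and such that on every class $f$ is at least the gain of that class. Some stationary policy attains $g_M$ at all states, and it uses only safe pairs.

**(P2)** For each $M$ there is an $h$ with $R(i)-g_M(i)\le h(i)-p_e^Th$ for all pairs $e$ at all $i$, with equality for some pair at each state.

Let $e_t$ be the pair played at time $t$. Since $g_M(s_0)-\mathbb E g_M(s_t)=\sum_{n<t}\mathbb E d_M(e_n)$, the regret in $M$ equals

$$\mathbb E\sum_{t<T}(T-1-t)\,d_M(e_t)+\mathbb E\sum_{t<T}\big(g_M(s_t)-R(s_t)\big). \tag{1}$$

By (P2), the part of the second sum after any stopping time has expectation at least $-2\|h\|_\infty$.

A nonempty set of pairs is an *end component* [15] if its states contain all its possible successors and are strongly connected by its possible transitions. Maximal end components have disjoint state sets, and we call them *components*. Their pairs are *internal*, and all other pairs are *external*.

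**(P3)** If every external row of $M$ gives positive probability to all its possible successors, then every class of $M$ consists of internal pairs of one component.

Indeed, such a class, together with the components it meets, is an end component.

Two familiar kinds of BMDP are continuous. The first has a positive lower bound on every possible transition. Its transition graph is fixed, so the gain of every stationary policy is continuous. The second has $g_M$ constant over states for every $M$, as for weakly communicating MDPs. There (P2) gives $\|g_{M'}-g_M\|_\infty\le\|h\|_\infty\max_e\|p'_e-p_e\|_1$.

Write $w:=\mathbf V^{\rm pes}$. The first lemma is a consequence of known results.

**Lemma 1.** *There is an $M_{\rm pes}\in\mathcal M$ with $g_{M_{\rm pes}}=w$. There is also a stationary policy $\mu_{\rm pes}$ whose expected $T$-step reward from $i$ is at least $Tw(i)-C$, for all $M\in\mathcal M$, $i$ and $T$. In particular, $w=\min_M g_M$.*

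Given a component $X$, write $M=(y,z)$, where $y$ lists the internal rows of $X$ and $z$ the remaining rows. All interior $y$ have the same classes $Y$ of internal pairs of $X$. Denote their gains by $\gamma_Y(y)$.

**Lemma 2.** *Let $\mathcal M$ be continuous and let $X$ be a component.*

*(a) Every $g_M$ is constant on $X$, so internal pairs are always safe. The function*

$$\theta_X(y):=\min_z g_{(y,z)}(X)$$

*is continuous and has minimum $w(X)$.*

*(b) For interior $y$, $\theta_X(y)=\max\{w(X),\max_Y\gamma_Y(y)\}$.*

*(c) The vector $g_{(y,z)}$ depends on $y$ only through $\theta_X(y)$. For each interior $z$ there is a number $W(z)$ such that $g_{(y,z)}(X)=\max\{\theta_X(y),W(z)\}$ for all $y$.*

*(d) Suppose $\theta_X(y)>w(X)$. Then there is a $z$ such that every external pair at a state of $X$ is unsafe in $(y,z)$. Moreover, the MDP formed by the internal pairs of $X$ has optimal gain $\theta_X(y)$ at every state.*

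Lower bounds may vanish, so travel times within a component need not be bounded over $\mathcal M$. The next lemma takes the place of a diameter bound.

**Lemma 3.** *Let $\mathcal M$ be continuous. There is a constant $H$ with the following property. Let $E$ be an end component contained in a component $X$, and let $\lambda\in\mathbb R$. Suppose that, whenever $\theta_X(y)>\lambda$, the MDP formed by $E$ has optimal gain $\theta_X(y)$ at every state. Then for each such $y$ there is an $h$ with values in $[0,H]$ such that, at every state $i$ of $E$,*

$$\theta_X(y)+h(i)\le R(i)+\max_{e\in E\text{ at }i}p_e^Th. \tag{2}$$

## 3 Classification of Continuous BMDPs

A state $i$ is *settled* if $g_M(i)$ depends only on the internal rows of the component containing $i$. For a state in no component, this means that $g_M(i)=w(i)$ for all $M$. For a state in $X$, it means that $g_{(y,z)}(i)=\theta_X(y)$, so the states of a component are either all settled or all unsettled. Consider the following condition.

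**(L)** In every $M\in\mathcal M$, from every state, some settled state can be reached with positive probability using only always safe pairs.

**Theorem 4.** *Let $\mathcal M$ be a continuous BMDP.*

1. *If (L) fails, then $\mathrm{Reg}_T(\mathcal M)=\Theta(T)$.*
2. *If (L) holds and, for every settled $i$, the map $M\mapsto g_M(i)$ is a rational function on the interior MDPs, then $\mathrm{Reg}_T(\mathcal M)=O(1)$.*
3. *In all other cases, $\mathrm{Reg}_T(\mathcal M)=\Theta(\sqrt T)$.*

The three cases are illustrated by a choice between two unknown irreversible lotteries, a single known MDP, and a two-armed bandit. We prove the theorem in the next three subsections. Throughout this section, $\mathcal M$ is continuous.

### 3.1 Linear Regret

**Lemma 5.** *Let $E$ be a set of pairs at the states of a set $Z$. Fix rows for $E$ under which $Z$ is closed and strongly connected, and let $\gamma$ be the optimal gain of the resulting MDP. Suppose that the MDPs in $\mathcal M$ with these rows include*

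- *an $M_*$ with $g_{M_*}>\gamma$ on $Z$, and*
- *for each pair $e\notin E$ at a state of $Z$, an $M_e$ in which $e$ is unsafe.*

*Then $\mathrm{Reg}_T(\mathcal M)\ge cT-C$. The same holds if some state has no always safe pair.*

*Proof.* Start in $Z$, and let $\tau$ be the first time a pair outside $E$ is played. The history up to and including this choice has the same law in all the listed MDPs.

If $\Pr(\tau<T/2)\ge1/2$, some fixed $e$ is chosen at time $\tau<T/2$ with probability at least $1/(2|S||A|)$. The first sum in (1) then gives linear regret in $M_e$.

Otherwise, $\sigma=\min\{\tau,\lceil T/2\rceil\}$ has mean at least $T/4$. Applying (P2) to the MDP formed by $E$ gives $\mathbb E\sum_{t<\sigma}R(s_t)\le\gamma\,\mathbb E\sigma+C$. The second sum in (1) then gives linear regret in $M_*$.

For the last assertion, start at the state in question and use the first argument with $\tau=0$. ∎

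The MDPs in this lemma must agree on everything the learner can safely observe. The following exchange property provides such MDPs.

**Lemma 6.** *Let $E$ be a set of always safe pairs at the states of $Z$, under which $Z$ is closed and strongly connected in some $M_0\in\mathcal M$. Suppose $\theta_X$ is constant for every component $X$ meeting $Z$. For $M\in\mathcal M$, let $M'$ be obtained by copying the rows of $E$ from $M_0$. Then $g_{M'}=g_M$.*

*Proof.* By Lemma 2(c), copying the internal rows of $E$ does not change $g_M$. So assume that $M$ and $M'$ differ only in external rows. By continuity, we may also assume that the external rows of $M$ are interior. Put $g'=g_{M'}$. By (P1) and strong connectivity, $g'$ is constant on $Z$.

We claim that $g'(j)=g'(Z)$ for every possible successor $j\notin Z$ of a pair $e\in E$. Choose $q\in\mathcal C_e$ with $q(j)>0$. The row of $e$ in $M'$ exceeds $q$ at some $k\in Z$, so we can move a small mass $\epsilon$ from $k$ to $j$ within $\mathcal C_e$. In the perturbed MDP, random play of $E$ from $Z$ reaches $j$ almost surely. The pairs of $E$ are still safe, so the optimal gain is a martingale along the way. Hence the optimal gain on $Z$ equals that at $j$. Letting $\epsilon\to0$ proves the claim.

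Let $M_t=(1-t)M'+tM$. By the claim, $p_e^Tg'$ is independent of $t$ for every pair $e$. For $t\in(0,1]$, all $M_t$ have the same classes. By (P3) these are internal, so they are also classes of $M'$, with gains independent of $t$. Thus (P1) gives $g_M\le g'$.

Conversely, choose a stationary policy $\mu$ that is optimal in $M_t$ along a sequence $t\downarrow0$. Since $g_{M_t}\to g'$, the pairs of $\mu$ satisfy $p_e^Tg'=g'(i)$, and on each recurrent class of $\mu$ the gain equals $g'$. Both statements hold for every $t>0$. Under $\mu$ in $M$, therefore, $g'(s_t)$ is a martingale and the gain is $g'$. So $g_M\ge g'$. ∎

*Proof (of Theorem 4, case 1).* Let (L) fail in $M_0$ at some state. In the transition graph of the always safe pairs in $M_0$, choose a closed strongly connected set $Z$ reachable from that state. It contains no settled state. Let $E$ consist of the always safe pairs at $Z$. By the last assertion of Lemma 5, we may assume that each state has one.

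Suppose first that $Z$ meets a component $X$ with nonconstant $\theta_X$. Since $X$ is unsettled, continuity and Lemma 2(c) give an interior $z$ with $W(z)>w(X)$. By Lemma 2(a), there is an interior $y$ with $w(X)<\theta_X(y)<W(z)$. Apply Lemma 5 to the internal pairs of $X$ with rows $y$. Take $M_*=(y,z)$, and take the MDPs $M_e$ from Lemma 2(d).

Otherwise, Lemma 6 applies. Each pair $e\notin E$ at $Z$ is unsafe in some $M$, and it remains unsafe in $M_e=M'$. Pick $i\in Z$. Since $i$ is unsettled, $g_M(i)>w(i)$ for some $M$, and we take $M_*=M'$. The optimal gain $\gamma$ of $E$ satisfies

$$\gamma\le g_{M'_{\rm pes}}(i)=w(i)<g_{M_*}(i).$$

Lemma 5 again gives linear regret. ∎

### 3.2 An Algorithm with Regret $O(\sqrt T)$

Assume (L). The algorithm walks safely to a settled state. It acts optimistically within that state's component while the optimistic value exceeds $w$, and acts pessimistically afterwards.

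Let $N_e$ be the number of plays of $e$ in Step 2 below, and let $\hat p_e$ be their empirical transition law. Put $\beta(0)=1$ and $\beta(n)=\sqrt{(1+\log(T/n))/n}$. The optimistic problem on $X$ is to maximize $\tilde\theta$ over $h\in[0,H]^X$, internal pairs $\mu(i)$ at $i$, and distributions $q_i$ on $X$, subject to

$$\tilde\theta+h(i)\le R(i)+q_i^Th,\qquad \|q_i-\hat p_{\mu(i)}\|_\infty\le\beta(N_{\mu(i)})\qquad(i\in X). \tag{3}$$

**Algorithm 1.** Learning in a continuous BMDP

1. Until the current state is settled, play a uniformly random always safe pair.
2. If the current state lies in a component $X$, repeat the following.
   - Solve (3). If $\tilde\theta\le w(X)$, go to Step 3.
   - Follow $\mu$ until some count $N_e$ reaches a new power of two.
3. Follow $\mu_{\rm pes}$.

**Lemma 7.** *Under (L), Algorithm 1 has regret $O(\sqrt T)$, uniformly over $M$ and the initial state.*

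*Proof.* The probability that Step 1 ends within $|S|$ moves is positive and continuous in $M$. By compactness it is bounded away from zero. So Step 1 has bounded expected length. Its pairs are safe, so it contributes $O(1)$ to (1). If it ends outside all components, then $g_M=w$ there and Lemma 1 finishes the proof.

Otherwise, let $\theta=\theta_X(y)=g_M(X)$. Draw the successive outcomes of each internal pair in advance, and let $\hat p_{e,n}$ be the empirical law of the first $n$. Define

$$\xi:=\max_{e}\ \max_{1\le n\le T}\big(\|\hat p_{e,n}-p_e\|_\infty-\beta(n)\big)_+ .$$

The function $n\beta(n)$ increases on $[1,T]$. By Hoeffding's maximal inequality, the probability that the excess exceeds $x$ for some $n\in[m,2m)$ is at most

$$C\exp\big(-m(\beta(m)+x)^2\big)\le C(m/T)\exp(-mx^2).$$

Integrating over $x>0$ and summing over powers of two $m\le T$ gives $\mathbb E\xi=O(T^{-1/2})$.

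Put $\kappa=|S|H$. If $\theta>w(X)$, Lemmas 2(d) and 3 supply a solution of (2). Moving each of its rows towards $\hat p_e$ by at most $\xi$ shows that $\theta-\kappa\xi$ is feasible in (3). Hence, whether or not $\theta>w(X)$, every optimal value of (3) satisfies

$$\theta\le\max\{\tilde\theta,w(X)\}+\kappa\xi. \tag{4}$$

While Step 2 continues we have $\tilde\theta>w(X)$. So (3) and (4) give

$$\theta-R(s_t)\le p_{e_t}^Th-h(s_t)+2\kappa\big(\beta(n_t)+\xi\big),$$

where $n_t$ is the count of $e_t$ when (3) was last solved.

There are $O(\log T)$ solutions. Between two of them, the terms involving $h$ telescope up to a martingale, so their total expectation is $O(\log T)$. Each $n_t$ is at least half the current count, so

$$\sum_t\beta(n_t)\le C\sum_{n\le T}\beta(n)=O(\sqrt T).$$

The terms involving $\xi$ contribute $O(T\,\mathbb E\xi)=O(\sqrt T)$. All pairs played in Step 2 are safe.

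If Step 3 is reached, (4) gives $\theta\le w(X)+\kappa\xi$. By Lemma 1, its contribution is at most $\kappa T\,\mathbb E\xi+C=O(\sqrt T)$. ∎

### 3.3 Bounded Regret

Call the constant $w(X)$ and the functions $\gamma_Y$ the *candidates* of $X$. By Lemma 2(b), $\theta_X$ is their maximum on the interior.

**Lemma 8.** *Either $\theta_X$ equals a single candidate on the interior, or there are an interior $y_0$ and a direction $v$, changing only one row, such that for all small $\epsilon>0$,*

$$\theta_X(y_0+\epsilon v)+\theta_X(y_0-\epsilon v)\ge2\theta_X(y_0)+c\epsilon. \tag{5}$$

*Proof.* By the Markov chain tree theorem, each candidate is a ratio of polynomials that are affine in each row, with positive denominator. Along an interior segment on which only one row varies, the difference of two candidates therefore has a numerator of degree at most two. It can change sign only at a simple root. So if the maximizing function changes along such a segment, its slope jumps upwards and (5) holds.

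Suppose this never happens. Call $y$ generic if candidates that differ as functions also differ at $y$. Generic points form an open dense set. For a dense set of pairs $(y,y')$, all points obtained by changing $y$ into $y'$ one row at a time are generic. The maximizer at one such point is maximal in a neighborhood, hence along the segment to the next point. Thus $y$ and $y'$ have the same maximizer. By density and continuity, it equals $\theta_X$ on the whole interior. ∎

*Proof (of Theorem 4, case 3).* Lemma 7 gives the upper bound. For the lower bound, some settled component satisfies (5). Let $e$ be the pair whose row varies. Fix any $z$, put $M_0=(y_0,z)$ and $M_\pm=(y_0\pm\epsilon v,z)$, and start in $X$.

Since $g_{M_0}$ is constant on $X$, the process $g_{M_0}(s_t)$ is a supermartingale in both $M_\pm$. Take $h$ from (P2) for $M_0$, and let $N\le T$ count the plays of $e$. Summing (P2) gives

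$$\mathbb E_\pm\sum_{t<T}R(s_t)\le T\theta_X(y_0)\pm\epsilon\,(v^Th)\,\mathbb E_\pm N+C .$$

As $y_0$ is interior, the two laws of the history have relative entropy $O(\epsilon^2T)$. Pinsker's inequality yields $|\mathbb E_+N-\mathbb E_-N|\le C\epsilon T^{3/2}$. By (5), the two regrets add up to at least

$$c\epsilon T-C\epsilon^2T^{3/2}-C .$$

Take $\epsilon$ to be a small constant multiple of $T^{-1/2}$. ∎

*Proof (of Theorem 4, case 2).* A continuous rational function cannot satisfy (5). So each settled component has $\theta_X$ equal to one candidate. Run Step 1 of Algorithm 1. If it ends outside all components, or in one with constant $\theta_X$, follow $\mu_{\rm pes}$.

Otherwise, $\theta_X=\gamma_Y$ on the interior for some class $Y$. By continuity, $\theta_X$ depends only on the rows of $Y$. Play random internal pairs until $Y$ is reached, and then play the pairs of $Y$ forever.

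First, $Y$ is reachable by internal pairs from all of $X$, for every $y$. If not, some set of states disjoint from $Y$ would be closed under the internal pairs. By changing only the rows of $Y$, we can give $\theta_X$ two different values above $w(X)$. By Lemma 2(d), both would equal the optimal internal gain on that closed set, which has not changed. This is impossible. By compactness, $Y$ is reached in bounded expected time.

Second, for any $y$, every recurrent class $Y'$ of the chain on $Y$ has gain $\theta_X(y)$. To see this, move all rows outside $Y'$ slightly into the interior. Then $Y'$ is the only recurrent class of the chain on $Y$. The stationary distribution is continuous at a chain with one recurrent class, so at the perturbed point $\theta_X$ equals the gain of $Y'$. Now let the perturbation vanish.

Lemma 3 therefore applies to $Y$ with $\lambda=-1$. Summing (2) bounds the regret incurred on $Y$ by $H$. ∎

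For rational input, $g_M$ is a semi-algebraic function of $M$. Continuity, (L), and equality of $\theta_X$ with a candidate are then first order statements over the reals. By the Tarski–Seidenberg theorem, one can decide whether Theorem 4 applies and which case holds.

### 3.4 One Policy for All Horizons

Blackwell optimal policies, which exist for both criteria in [1], do not depend on the effective horizon. The analogous statement for learning needs a further condition.

**Theorem 9.** *Let $\mathcal M$ be continuous and satisfy (L). The following are equivalent.*

1. *One policy, independent of $T$, has regret $o(T)$ for each $M$ and each initial state.*
2. *One policy, independent of $T$, has regret $O(\sqrt T)$ uniformly.*
3. *In every settled component $X$ with nonconstant $\theta_X$, and for every $y$, the internal pairs attain gain $\theta_X(y)$ from every state.*

*Proof.* Assume 3. Lemma 3 applies to these components with $\lambda=-1$, so (4) improves to $\theta\le\tilde\theta+\kappa\xi$. In them, run Step 2 without its exit test, restarting with horizons $1,2,4,\dots$. At other settled states, follow $\mu_{\rm pes}$. The proof of Lemma 7 gives 2, which implies 1.

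Suppose 3 fails for $X$, $y$ and a state $i$. From $i$, a policy satisfying 1 must play an external pair with positive probability, after some finite history of internal pairs. That history also has positive probability for any interior $y'$. Choose one with $\theta_X(y')>w(X)$, and choose $z$ by Lemma 2(d). The pair is unsafe in $(y',z)$, so (1) gives linear regret. This contradicts 1. ∎

## 4 Existence of BMDPs with Any Rational Exponent

**Theorem 10.** *For all integers $a,b\ge1$, there is a BMDP with rational bounds such that*

$$\mathrm{Reg}_T(\mathcal M)=\Theta\big(T^{b/(a+b)}\big).$$

*Only one of its states offers a choice of actions.*

The idea is to make a mistake cost $x^a$ per step, while the information that prevents it arrives at rate $x^b$. Intervals cannot force different transitions to share the parameter $x$. Instead, we cut a ring of independent parameters into arcs in two ways. Equal parameters then turn out to be a worst case, up to constants.

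### 4.1 The Construction

We use rewards $r\in[-1,1]$. Passing to $R=(1+r)/2$ halves the regret.

A *label* is a pair $k=(i,\sigma)$ with $1\le i\le b$ and $\sigma\in\{+,-\}$. There is a hub $s$ and an absorbing state $\bot$. The remaining states have one action each and are listed below. The index $j$ is taken modulo $ab$. "Any" means that each listed transition has the interval $[0,1]$.

| State | Transitions |
|---|---|
| $c_j$ | to $u_j$ with probability $x_j\in[0,\frac12]$, otherwise to $s$ |
| $u_j$ | to $c_{j+1}$ if $b\nmid j$; to $c_{j+1}$ or $v$ with equal probability if $b\mid j$ |
| $v$ | any distribution on $\{v_+,v_-\}$ |
| $v_\sigma$ | uniform on $\{t_{(i,-\sigma)}:1\le i\le b\}$ |
| $t_k$ | any distribution on $\{s,\bot\}$ |
| $o$ | any distribution on the states $o_k$ |
| $o_k$, $k=(i,\sigma)$ | uniform on $\{c_{a(i-1)+1},v\}\cup\{t_{k'}:k'\ne k\}$ |
| $f_m$, $1\le m\le a$ | to $c_{b(m-1)+1}$ |

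At the hub, *probe $m$* leads to $f_m$, and *commit $k$* leads to $t_k$ or $o$ with equal probability. The rewards are $r(f_m)=-1$, $r(u_j)=\frac12$ when $a\mid j$, and zero elsewhere.

An *excursion* starts at $s$ and ends on reaching $s$ or $\bot$. Since $x_j\le\frac12$, its expected remaining length is bounded from every state, uniformly in $M$. The expected remaining reward from $c_j$ is at most $\frac12$. Thus a probe has expected reward at most $-\frac12$. Put

$$L_i:=\prod_{j=a(i-1)+1}^{ai}x_j .$$

The expected remaining reward from $c_{a(i-1)+1}$ lies between $2^{-a-1}L_i$ and $L_i$.

All commit excursions have the same expected reward and the same expected length. Let $\eta\ge0$ be their ratio. Let $h$ be the expected sum of $r-\eta$ until $s$ or $\bot$ is reached, with $h(s)=h(\bot)=0$. Then $\|h\|_\infty\le C$, and for every pair $e$ at every state $i$,

$$r(i)-\eta\le h(i)-p_e^Th. \tag{6}$$

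Equality holds except possibly for probes and at $\bot$.

Call $k$ *closed* in $M$ if an excursion under commit $k$ cannot reach $\bot$. By (6), $g_M(s)=\eta$ if some label is closed. If none is, then $g_M(s)=0$.

**Lemma 11.** *Suppose $g_M(s)>0$. Then probe excursions cannot reach $\bot$. Repeating commit $k=(i,\sigma)$ from $s$ for at most $T$ steps incurs regret at most*

$$C+T L_i\,\mathbf 1\{v\text{ moves to }v_\sigma\text{ with probability one}\}.$$

*Proof.* Some label is closed, so $\bot$ cannot be reached from $o$ within an excursion. The state $v$ can be reached from $o$, and a probe can reach $\bot$ only through $v$. This proves the first assertion.

If $k$ is closed, (6) bounds the regret by $C$. Otherwise $t_k$ can move to $\bot$, so $t_k$ cannot be reached from $o$ within an excursion. This forces $o$ to move to $o_k$ surely, and $v$ to move to $v_\sigma$ surely. Then $\eta\le L_i$, while the rewards collected are nonnegative. ∎

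### 4.2 Proof of Theorem 10

*Upper bound.* No decision is made before the hub is reached, and this initial part costs $O(1)$. So we may start at $s$.

Play each probe $n=\lceil T^{b/(a+b)}\rceil$ times, at an expected cost of $O(n)$. Afterwards, repeat a single commit action. If $g_M(s)=0$, any label will do. Assume then that $g_M(s)>0$, so that probing cannot cause absorption.

If some $v_\sigma$ was seen, commit to $(1,-\sigma)$. By Lemma 11, this costs $O(1)$.

Otherwise, use the following estimates. For $b(m-1)<j\le bm$, consider only the first pass of each probe $m$ through $c_{b(m-1)+1},\dots,c_{bm}$. Let $n_j$ count the passes that reach $c_j$, and let $n'_j$ count those that continue to $u_j$. Put

$$\hat x_j:=\frac{n'_j+1}{n_j+1}.$$

Define $\hat L_i$ from the $\hat x_j$ as $L_i$ is defined from the $x_j$. Commit to $(I,+)$, where $I$ minimizes $\hat L_i$.

Given the earlier counts, $n_j'$ is binomial with parameters $n_j$ and $x_j$. So the conditional mean of $x_j/\hat x_j$ is $1-(1-x_j)^{n_j+1}\le1$. Repeated conditioning gives

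$$\mathbb E[L_i/\hat L_i]\le1. \tag{7}$$

Let $F=\sum_m n'_{bm}$ be the number of completed passes. The estimates telescope along each pass, so

$$\hat L_I^{\,b}\le\prod_{j=1}^{ab}\hat x_j=\prod_{m=1}^a\frac{n'_{bm}+1}{n+1}\le2^Fn^{-a}.$$

Consequently $L_I\le2^Fn^{-a/b}\sum_iL_i/\hat L_i$. Each completed pass moves to $v$ with probability $\frac12$, independently of the counts. Given the counts, $v$ is therefore unvisited with probability at most $2^{-F}$. By (7),

$$\mathbb E\big[L_I\,\mathbf 1\{v\text{ unvisited}\}\big]\le b\,n^{-a/b}.$$

Lemma 11 now bounds the regret by $O(n+Tn^{-a/b})=O(T^{b/(a+b)})$.

*Lower bound.* For large $T$, set every $x_j$ equal to $x=T^{-1/(a+b)}$. For each label $k=(i,\sigma)$, define $M_k$ by the sure transitions

$$o\to o_k,\qquad v\to v_\sigma,\qquad t_k\to\bot,\qquad t_{k'}\to s\quad(k'\ne k).$$

Every label other than $k$ is closed in $M_k$, so $g_{M_k}(s)=\eta\ge cx^a$.

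Start at $s$. Let $\tau$ be the first time that a commit action is chosen, $v$ is visited, or time $\lfloor T/2\rfloor$ is reached. The history up to $\tau$ has the same law in all $M_k$. Let $P$ count the probes before $\tau$, and let $\zeta$ be the time of absorption.

The expected reward before $\tau$ is at most $-\mathbb EP/2+C$. Applying (6) between $\tau$ and $\min\{\zeta,T\}$ shows that the regret in $M_k$ is at least

$$\eta\,\mathbb E\tau+\tfrac12\mathbb EP+\eta\,\mathbb E(T-\zeta)_+-C. \tag{8}$$

One of the three reasons for stopping has probability at least $\frac13$.

- If it is the time limit, the first term of (8) is $\Omega(Tx^a)$.
- If it is a visit to $v$, then $\mathbb EP\ge x^{-b}/3$, because each probe reaches $v$ with probability at most $x^b$.
- If it is a commit action, some label $k$ is chosen with probability at least $1/(6b)$. In $M_k$, absorption then follows within two steps with probability $\frac12$. So the third term is $\Omega(Tx^a)$.

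Since $Tx^a=x^{-b}=T^{b/(a+b)}$, the theorem follows. ∎

## 5 Conclusion

For continuous BMDPs, the two criteria of [1] have complementary roles in learning. Optimism governs the reversible decisions, and the pessimistic value is the threshold at which to give them up. Whenever sublinear minimax regret is possible, this combination achieves $O(\sqrt T)$. Without continuity, independent intervals already produce every rational exponent.

Several questions remain. Theorem 10 shows which exponents can be produced by one construction, but it does not classify discontinuous BMDPs. Our regret takes the worst initial state, and we do not know whether Theorem 4 has an analogue for a fixed one. Finally, our constants depend on the BMDP and can be exponential in $|S|$. It would be useful to identify parameters that determine them up to polynomial factors.

## Appendix

Inequalities between vectors are coordinatewise.

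### Proof of Lemma 1

Define

$$(\Psi V)(i):=R(i)+\max_{e\text{ at }i}\ \min_{q\in\mathcal C_e}q^TV .$$

The iterates of Algorithm 2 of [1] are $\Psi^k(0)/(k+1)$, and they converge to $w$ by Theorem 9 of [1].

Kohlberg's theorem [16] states that a nonexpansive piecewise affine map $\Psi$ admits vectors $h,w'$ with $\Psi(h+tw')=h+(t+1)w'$ for all $t\ge0$. Nonexpansiveness gives $\Psi^k(0)=kw'+O(1)$, so $w'=w$.

For all sufficiently large $t$, the minima in $\Psi(h+tw)$ are attained at fixed vertices, and the maxima at fixed actions. Let these define $M_{\rm pes}$ and $\mu_{\rm pes}$. The Bellman operator of $M_{\rm pes}$ maps $h+tw$ to $h+(t+1)w$ for such $t$, so its optimal gain is $w$. In any $M$, the operator of $\mu_{\rm pes}$ maps $h+tw$ to at least $h+(t+1)w$. Iterating gives the reward bound. ∎

### Proof of Lemma 2

For interior $M$, the set $X$ is closed and strongly connected under its internal pairs. A function with $p_e^Tf\le f(i)$ for those pairs is constant on $X$, as one sees at a minimizer. So $g_M$ is constant on $X$, and by continuity this holds for every $M$. Compactness and Lemma 1 give the rest of (a).

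Fix interior $y$ and $z$. For $\gamma\in[0,1]$, let $f_\gamma$ be the optimal gain after replacing the reward on $X$ by the constant $\gamma$. By (P1) and (P3), $f_\gamma$ is the least function that

- is constant and at least $\gamma$ on $X$,
- satisfies $p_e^Tf\le f(i)$ for the rows in $z$, and
- dominates the gains of the classes in other components.

It does not depend on $y$. Adding a nonnegative constant preserves these conditions, so for $\gamma\le\gamma'$,

$$f_\gamma\le f_{\gamma'}\le f_\gamma+\big(\gamma'-f_\gamma(X)\big)_+. \tag{9}$$

Put $W(z)=f_0(X)$. Then $f_\gamma(X)=\max\{\gamma,W(z)\}$, the map $\gamma\mapsto f_\gamma$ is continuous, and $f_\gamma=f_0$ for $\gamma\le W(z)$.

The same characterization gives $g_{(y,z)}=f_{\gamma(y)}$, where $\gamma(y)=\max_Y\gamma_Y(y)$. Let $W^-$ be the infimum of $W$ over interior $z$. By density, $\theta_X(y)=\max\{\gamma(y),W^-\}$. Since $W^-\le w(X)\le\theta_X(y)$, this proves (b). It also gives $g_{(y,z)}=f_{\theta_X(y)}$. This identity extends to all $y$ by continuity, and a further limit in $z$ completes (c).

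For (d), write $\theta=\theta_X(y)$ and choose an interior $z$ with $W(z)<\theta$. Then $g_{(y,z)}=f_\theta$. So it suffices to test the safety of external pairs in the interior MDP defining $f_\theta$.

By (9), $D=f_\theta-f_0$ has maximum $\delta=\theta-W(z)>0$, attained on $X$. A safe pair $e$ at $i$ satisfies $p_e^TD\ge D(i)$. Hence $D=\delta$ on the set $U$ of states reachable from $X$ by safe pairs.

From each state of $U$, safe pairs can reach $X$. Otherwise an optimal policy would avoid $X$ from that state, and $D$ would vanish there. The safe pairs at $U$ thus form an end component containing $X$. By maximality, they are all internal.

So all external pairs at $X$ are unsafe in $(y,z)$. By (P1), the internal pairs attain $g_{(y,z)}(X)=\theta$ from every state of $X$. ∎

### Proof of Lemma 3

Let $\epsilon\le1$ be the least positive value of $\min_{q\in\mathcal C_e}q(S\setminus B)$ over pairs $e$ and sets $B\subseteq S$. Suppose $q\in\mathcal C_e$ has $q(S\setminus B)<\epsilon$. Then the lower bounds outside $B$ vanish, and the upper bounds in $B$ sum to at least one. So all the mass outside $B$ can be moved into $B$ without leaving $\mathcal C_e$. Call this *closing* the row on $B$.

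Put $D_0=0$, $D_{k+1}=(D_k+1)/\epsilon$ and $H=2D_{|S|}$.

Fix $y$ with $\theta=\theta_X(y)>\lambda$. By hypothesis and (P2), inequality (2) has a solution. Its solutions are closed under constant shifts and bounded suprema. So there is a largest solution $h\le0$, and it has $\max h=0$. By maximality, (2) is an equality wherever $h<0$. It suffices to show that $m=\min h\ge-H$.

Suppose $m<-H$. For some $k<|S|$, no value of $h$ lies in $(m+D_k,m+D_{k+1}]$. Let $L=\{i:h(i)\le m+D_k\}$. Every $e\in E$ at a state $i\in L$ satisfies

$$R(i)+p_e^Th\le\theta+h(i). \tag{10}$$

Thus $p_e^Th\le m+D_k+1$, so $p_e$ puts mass less than $\epsilon$ outside $L$. Close all these rows on $L$. Then (10) persists, and becomes strict for every row that changes.

Similarly, for some $k'<|S|$, no value of $h$ lies in $[-D_{k'+1},-D_{k'})$. The set $U=\{i:h(i)\ge-D_{k'}\}$ is disjoint from $L$. At each state of $U$, choose a pair attaining the maximum in (2). It has $p_e^Th\ge-D_{k'}-1$, so it puts mass less than $\epsilon$ outside $U$. Close these rows on $U$, which preserves (2) there.

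Let $y'$ be the resulting rows. The chosen pairs on $U$ contain a class of gain at least $\theta$, so $\theta_X(y')\ge\theta>\lambda$. By hypothesis, the MDP formed by $E$ now has optimal gain at least $\theta$ at every state. In particular, the closed set $L$ contains a class of gain at least $\theta$.

Averaging (10) under the stationary distribution of this class shows that all its pairs satisfy (10) with equality. None of their rows was changed, so it is also a class for $y$. Raising $h$ by a small constant on this class therefore gives a larger nonpositive solution of (2) for $y$. This contradicts the maximality of $h$. ∎
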